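\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{braket}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\avg}{avg}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Dimension Counting and Singleton Bounds for Entanglement-assisted Classical Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
Yao, Prasad, Grassl, Jafar and Sun recently determined how long a
message an entanglement-assisted classical code can carry, when
erasures must be corrected perfectly and the channel dimension may be
chosen freely. They treated both a joint encoder and separate
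encoders. We give elementary, self-contained proofs of both theorems,
including the converse bound that they import from earlier work. Each
converse is a count of dimensions at the receiver, and each bound is
attained with one Reed--Solomon code. Neither von Neumann entropy nor
Holevo's bound is used. As a by-product, for length $n$, distance
$2\le d\le n$, and a number $c\le n$ of entangled pairs coprime to
$n$, the bound for a joint encoder is attained exactly when the
channel dimension is an $n$th power.
\end{abstract}

\section{Introduction}
In an $[n,k,d;c]_q$ entanglement-assisted classical communication
(EACC) code \cite{PG}, one of $q^k$ messages is encoded into $n$
quantum systems of dimension $q$, with the help of $c\le n$ maximally
entangled pairs of the same dimension. The message must survive the
erasure of any $d-1$ of the $n$ systems. Yao, Prasad, Grassl, Jafar
and Sun \cite{YPGJS} showed that the EACC Singleton bound
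\begin{align}\label{eq:singleton}
  k\le (1+c/n)(n-d+1)
\end{align}
is attained for suitable $q$, and that the tight bound becomes
\begin{align}\label{eq:singleton2}
  k\le \max\{n+c-2d+2,\; n-d+1\}
\end{align}
when each system has its own encoder, holding at most one of the
entangled halves.

The codes for \eqref{eq:singleton} in \cite{YPGJS} combine several
assisted and unassisted codes by the space-sharing argument of Sun and
Jafar \cite{SJ}. The bound itself is quoted from \cite{PG}, where it
is extracted from the trade-off region of Mamindlapally and Winter
\cite[Thm.~8]{MW}. That region rests on a one-shot converse for hybrid
codes and on inequalities of Grassl, Huber and Winter \cite{GHW},
which follow from strong subadditivity of quantum entropy. For purely
classical messages this derivation can be shortened with Holevo's
bound, but strong subadditivity remains its main step. The proof of
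\eqref{eq:singleton2} in \cite{YPGJS} consists of two chains of
quantum entropy inequalities, one for each term of the maximum.

In this letter we prove both bounds by one count. After the erasures,
the receiver holds a space of dimension $q^{n-d+1+c}$, in which
different messages occupy orthogonal subspaces. Erased entanglement
makes these subspaces large. With separate encoders, one erasure
pattern forces dimension at least $q^{\min\{c,d-1\}}$, which gives
\eqref{eq:singleton2}. With a joint encoder, the dimension averaged
over erasure patterns is at least $q^{c(d-1)/n}$, which gives
\eqref{eq:singleton}. To attain \eqref{eq:singleton}, we spread the
entanglement evenly as in \cite{SJ,YPGJS}, but regard each channel use
as one symbol of a large field, so that no codes have to be combined.

The estimate of the average dimension (Lemma~\ref{lem:rank}) is a rank
version of the inequalities of Loomis--Whitney, Han and Shearer
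\cite{LW,Han,CGFS}. Such linear versions appear in work of Gromov
\cite{Gromov}, Cadney, Huber, Linden and Winter \cite[Thm.~2]{CHLW},
and Ravelomanana \cite{Rav}. A general form is proved in
\cite[Sec.~III-A]{Cone} by the method used below, namely row reduction
in lexicographic order followed by the chain rule for Shannon entropy.
We claim no novelty for the lemma or the method, and we include the
whole proof. Our contribution is the observation that this elementary
fact replaces all of the quantum information theory behind
\eqref{eq:singleton}.

\section{Problem Formulation}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$. The number of
erasures is $e=d-1$, and $\avg_{\cE}$ is the average over all
$e$-element sets $\cE\subseteq[n]$. A qudit is a quantum system of
dimension $q\ge2$. The symbol $H$ always means the Shannon entropy of
classical random variables, in base $q$.

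\subsection{Entanglement-assisted Classical Communication (EACC)}
The model is that of \cite{YPGJS}. Integers $n,d,c$ are
\emph{admissible} if $n\ge1$, $0\le c\le n$ and $1\le d\le n+1$. (The
condition $d\le n+1$, which says that an erasure pattern exists, is
implicit in \cite{YPGJS}.) An $[n,k,d;c]_q$ code has a message set
$\cM$ of size $q^k$, where $k$ need not be an integer, and operates in
three stages.

\noindent{\bf Entanglement distribution:} For each $i\in[c]$, qudits
$A_i$ and $B_i$ are prepared in the state
$q^{-1/2}\sum_{j=0}^{q-1}\ket{j}\ket{j}$. The sender, Alice, holds
$A=A_1\cdots A_c$, and the receiver, Bob, holds $B=B_1\cdots B_c$.

\noindent{\bf Encoding:} To send $m\in\cM$, Alice applies a quantum
channel ${\rm ENC}_m$ from $A$ to qudits $Q_1,\dots,Q_n$. Call the
resulting state of $Q_1\cdots Q_nB$ the code state $\sigma^m$. Since
Alice acts only on $A$, its marginal on $B$ is maximally mixed and has
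rank $q^c$.

\noindent{\bf Decoding:} The qudits indexed by an $e$-element set
$\cE$, known to Bob, are erased. Tracing them out of $\sigma^m$ gives
Bob's state $\sigma^m_{\cE}$. For every such $\cE$ there must be a
POVM $\{\Lambda^m_{\cE}\}_{m\in\cM}$ with
$\Tr(\Lambda^m_{\cE}\sigma^m_{\cE})=1$ for all $m$.

Given $n,d,c$, let $k^*$ be the supremum of $k$ over all $q$ and all
$[n,k,d;c]_q$ codes.

Both converses start from the usual packing argument. Perfect decoding
forces $\Lambda^m_{\cE}$ to act as the identity on the support of
$\sigma^m_{\cE}$, so $\rank\sigma^m_{\cE}\le\Tr\Lambda^m_{\cE}$. The
POVM elements sum to the identity on $n-e+c$ qudits, and therefore
\begin{align}\label{eq:count}
  \sum_{m\in\cM}\rank\sigma^m_{\cE}\le q^{\,n-e+c}
  \qquad\text{whenever }|\cE|=e.
\end{align}

Both constructions use superdense coding \cite{BW}. A $p$-dimensional
system that is maximally entangled with one of Bob's carries two
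$p$-ary symbols: Alice applies one of the $p^2$ generalized Pauli
operators to it, and the resulting states of the pair are orthogonal.
An unentangled system carries one symbol, as a basis state.

\section{The EACC Singleton Bound and Its Saturation}
The following is Theorem~1 of \cite{YPGJS}, whose converse half is due
to \cite{MW,PG}.

\begin{theorem}\label{thm:singleton}
Let $n,d,c$ be admissible. Every $[n,k,d;c]_q$ code satisfies
\eqref{eq:singleton}, and equality is attained for $q=p^n$ whenever
$p$ is a prime power. In particular, $k^*=(1+c/n)(n-d+1)$.
\end{theorem}

We first illustrate both halves with the parameters of the example in
\cite{YPGJS}.

\subsection{Example}
Take $n=3$, $d=2$, $c=2$ and $q=8$. Each qudit consists of three
qubits, and the shared entanglement consists of six Bell pairs. With
two Bell pairs apiece, each channel use carries $2+2+1=5$ bits. Alice
sends $u$, $v$ and $u+v$, where $u,v\in\mathbb{F}_2^5$. Any two of
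these determine all ten bits, so $k=10/3$.

After one erasure Bob has twelve qubits. Two of them have lost their
partners, so each message leaves him a state of rank $4$, and the
$2^{10}$ messages fill his space exactly. The converse will show that
no encoder can bring the average rank below $4$.

\subsection{Proof of Theorem \ref{thm:singleton}}\label{sec:proof}
\noindent{\bf Achievability:} Write $c/n=\ell/r$ with integers
$\ell\ge0$ and $r\ge1$, and let $p$ be a prime power with
$p^{r+\ell}\ge n$. The choice $(\ell,r)=(c,n)$ works for every $p$.
Put $q=p^r$. A qudit is then $r$ systems of dimension $p$, and the
shared entanglement is $cr=n\ell$ pairs of dimension $p$. Give $\ell$
pairs to each channel use. That use now carries
$2\ell+(r-\ell)=r+\ell$ symbols of size $p$, that is, one element of
the field $\mathbb{F}_{p^{r+\ell}}$.

Use a Reed--Solomon code \cite{RS} over this field: the message is a
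polynomial of degree less than $n-e$, and Alice sends its values at
$n$ distinct points. Any $n-e$ values determine it, and
$k=(r+\ell)(n-e)/r=(1+c/n)(n-e)$.

\smallskip
\noindent{\bf Converse:} Average \eqref{eq:count} over $\cE$ and apply
Lemma~\ref{lem:rank} below to each code state. This gives
$q^k\,q^{ce/n}\le q^{\,n-e+c}$, that is, $k\le(1+c/n)(n-e)$.
\hfill\qed

\begin{lemma}\label{lem:rank}
Let $\sigma$ be a state of $Q_1\cdots Q_nB$ whose marginal on $B$ has
rank $q^c$, and let $\sigma_{\cE}$ be obtained by tracing out the
$Q_i$ with $i\in\cE$. Then $\avg_{\cE}\rank\sigma_{\cE}\ge q^{ce/n}$.
\end{lemma}

\begin{proof}
Let $\ket{\psi}$ purify $\sigma$ with an extra system $Q_0$, and fix
an ordered orthonormal basis of each of $Q_0,\dots,Q_n$. For any
$\cE\subseteq[n]$ put $\cE'=\{0\}\cup\cE$. For a string $y$ of basis
labels indexed by $\cE'$, the partial inner product
$\ket{\psi_y}=\braket{y|\psi}$ is a vector on the remaining systems,
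and $\sigma_{\cE}=\sum_y\ket{\psi_y}\bra{\psi_y}$. List these strings
lexicographically, and call $y$ a \emph{pivot} if $\ket{\psi_y}$ is
not in the span of the earlier vectors. There are exactly
$\rank\sigma_{\cE}$ pivots indexed by $\cE'$. In particular, the set
$T$ of full-length pivots $x=(x_0,\dots,x_n)$ has $q^c$ elements.

\emph{If $x\in T$, then its restriction $x_{\cE'}$ is a pivot.}
Otherwise $\ket{\psi_{x_{\cE'}}}$ is a linear combination of vectors
$\ket{\psi_y}$ with $y<x_{\cE'}$. Apply $\bra{x_i}$ to this relation
for every $i\notin\cE'$. This inserts the same symbols at the same
positions in all the strings, which preserves their order. So
$\ket{\psi_x}$ is a combination of earlier vectors, a contradiction.

Now let $X$ be uniform on $T$, and put
$h_i=H(X_i\mid X_0,\dots,X_{i-1})\ge0$, so that $h_0+\dots+h_n=c$.
Then
\begin{align}
  \log_q\rank\sigma_{\cE}
  &\ge H(X_{\cE'}) \label{eq:pivot}\\
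  &\ge h_0+\sum_{i\in\cE}h_i. \label{eq:chain}
\end{align}
Step \eqref{eq:pivot} holds because $X_{\cE'}$ is always a pivot. Step
\eqref{eq:chain} is the chain rule, together with the fact that
further conditioning cannot increase Shannon entropy. Each $i\in[n]$
lies in a fraction $e/n$ of the $e$-element sets. By concavity of the
logarithm,
\begin{align}\label{eq:avg}
  \log_q\avg_{\cE}\rank\sigma_{\cE}
  \ge h_0+\frac{e}{n}(c-h_0)\ge\frac{ce}{n},
\end{align}
as claimed.
\end{proof}

\subsection{Saturation with small $q$}
Yao et al.\ ask whether \eqref{eq:singleton} can be attained with
smaller $q$ than their construction requires. The equality case of the
proof above gives a partial answer, which is not needed for either
theorem.

\begin{proposition}\label{prop:q}
Let $n,d,c$ be admissible with $2\le d\le n$, and write $c/n=\ell/r$
in lowest terms. If an $[n,k,d;c]_q$ code attains
\eqref{eq:singleton}, then $q$ is the $r$th power of an integer.
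Conversely, if $2^{r+\ell}\ge n$, then \eqref{eq:singleton} is
attained for every $r$th power $q\ge2$.
\end{proposition}

\begin{proof}
If \eqref{eq:singleton} is attained, Lemma~\ref{lem:rank} is tight for
every code state. Fix one. Since $e<n$, equality in \eqref{eq:avg}
gives $h_0=0$, so $X_0$ is constant. By strict concavity, all the
ranks being averaged equal $q^{ce/n}$. Steps \eqref{eq:pivot} and
\eqref{eq:chain} are also tight, so $\sum_{i\in\cE}h_i=ce/n$ for every
$e$-element set $\cE$. As $0<e<n$, comparing sets that differ in one
element gives $h_1=\dots=h_n=c/n$. In particular, $H(X_1)=c/n$.

With $T$ unchanged, \eqref{eq:chain} and \eqref{eq:avg} remain valid
if the $h_i$ are defined using any other order of $X_1,\dots,X_n$.
Hence $H(X_i)=c/n$ for every $i\in[n]$. These entropies sum to $H(X)$,
so the $X_i$ are independent and $T$ is a product set. Thus $X_1$ is
uniform on its support, whose size $q^{\ell/r}$ must be an integer.
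Since $\gcd(\ell,r)=1$, it follows that $q$ is an $r$th power.

Conversely, suppose $2^{r+\ell}\ge n$ and $q=\prod_j p_j^r$ with prime
powers $p_j$. Section~\ref{sec:proof} gives a code attaining
\eqref{eq:singleton} in each dimension $p_j^r$. Their tensor product
has the same $n,k,d,c$ and channel dimension $q$.
\end{proof}

If $\gcd(n,c)=1$, then $r=n$ and the condition $2^{r+\ell}\ge n$
holds. For $2\le d\le n$ the least possible dimension is then exactly
$2^n$, whereas the general construction in \cite{YPGJS} takes
$q\ge n^n$.

\section{EACC with Separate Encoders}
A code has \emph{separate encoders} if
${\rm ENC}_m=\bigotimes_{i=1}^n{\rm ENC}^i_m$ for every $m$, where
${\rm ENC}^i_m$ maps $A_i$ to $Q_i$ for $i\le c$, and prepares a state
of $Q_i$ for $i>c$. The decoder is unrestricted. The following is
Theorem~2 of \cite{YPGJS}, together with its tightness, for which that
paper refers to \cite{PG}.

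\begin{theorem}\label{thm:separate}
Let $n,d,c$ be admissible. Every $[n,k,d;c]_q$ code with separate
encoders satisfies \eqref{eq:singleton2}. Equality is attained by such
a code for every prime power $q\ge n+c$.
\end{theorem}

\begin{proof}
Put $t=\min\{c,e\}$, so that the right-hand side of
\eqref{eq:singleton2} is $n+c-e-t$. Each code state is a product over
the pairs $Q_iB_i$ with $i\le c$ and the qudits $Q_i$ with $i>c$.
Erasing $\cE=[e]$ therefore leaves $B_1,\dots,B_t$ as maximally mixed
tensor factors, and $\rank\sigma^m_{\cE}\ge q^t$. By \eqref{eq:count},
$k\le n+c-e-t$.

For equality we use a plain variant of the codes of \cite{PG}. The
message is a polynomial over $\mathbb{F}_q$ of degree less than
$n+c-e-t$, evaluated at $n+c$ distinct points. Each of the first $c$
encoders sends two values by superdense coding, and each other encoder
sends one. Any $e$ erasures remove at most $e+t$ values, and the
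remaining values determine the polynomial.
\end{proof}

\section{Discussion}
We have derived both Singleton bounds of \cite{YPGJS} from the packing
inequality \eqref{eq:count}. They differ only in the rank that
erasures can force on a code state: $q^{\min\{c,e\}}$ when the
entanglement is tied to $c$ positions, and $q^{ce/n}$ when the encoder
may spread it. The count uses perfect decoding of a classical message,
as assumed in both theorems. It does not replace the entropic methods
of \cite{MW,GHW} for quantum messages or for nonzero decoding error.
For $2\le d\le n$, Proposition~\ref{prop:q} determines all dimensions
in which \eqref{eq:singleton} is attained, provided that
$2^{r+\ell}\ge n$. When $2^{r+\ell}<n$, we leave open exactly which
$r$th powers occur.

\end{document}
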